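\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\newtheorem*{replemma}{Lemma~\ref{lem:move}}
\newtheorem*{repmain}{Theorem~\ref{thm:main}}
\newtheorem*{repall}{Theorem~\ref{thm:all}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\title{Clone-Robust Weights One Move at a Time:\\
A Short Proof for Local Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berriaud and Wattenhofer weigh the points of a finite subset of $\R^n$ by a
local vote of radius $r$. They prove that the weights are positive, symmetric,
fair among clones, continuous and local. How much analysis does this theorem
need? We give an elementary proof of about one page. Once points are allowed to
coincide, the last three properties follow from a single estimate: moving one
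point by a distance $t$ changes no weight by more than $2nt/r$. The proof
treats fixed radii and mixtures of radii together, and uses neither a cell
decomposition nor geometric measure theory. A separate short argument shows
that continuity is also uniform in the number of points.
\end{abstract}

\section{Introduction}

The Red Queen is sharing out a cake, and Tweedledum has brought Tweedledee
along in the hope of a second slice. ``Identical twins split one slice,'' rules
the Queen. ``Contrariwise,'' says Tweedledee, ``I am a hair taller than he
is!'' Alice, who still has some mushroom in her pocket, shrinks him by a hair.
The Queen's rule now applies. Nobody can complain, provided that a hair's
difference in one guest is never worth more than a crumb.

Can approximate clones always be handled this way? The question matters outside
Wonderland, for instance when a benchmark contains many nearly identical tasks
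that should not outvote the others. Berriaud and Wattenhofer~\cite{BW} model
such tasks as points of a metric space and ask for weights obeying five axioms.
Their main result is that, in Euclidean space, a local voting rule satisfies
all five. We show that Alice's method gives a short proof of this result.

\paragraph{Contribution \& Outline.}
Section~\ref{sec:axioms} recalls the axioms. Section~\ref{sec:move} states
Theorem~\ref{thm:main}, which contains Theorems~1 and~2 of~\cite{BW}, and
explains how fairness, continuity and locality reduce to the motion of a single
point. Section~\ref{sec:discu} compares constants and removes the dependence on
the number of points from the continuity guarantee. The complete proof of
Theorem~\ref{thm:main} is Appendix~\ref{app:main}. Apart from the behavior of
volume under isometries and scaling, it needs only Bernoulli's inequality and
dominated convergence.

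\section{Related Work}

Robustness to exact clones is a classical requirement in social
choice~\cite{Tideman}. For approximate clones, Procaccia, Schiffer and
Zhang~\cite{PSZ} use the volumes of Voronoi cells as weights. The axioms, the
voting rule and the theorem studied here are all due to Berriaud and
Wattenhofer~\cite{BW}.

Their proof~\cite[Appendices~C and~G]{BW} is the only earlier one we know of.
It makes three separate estimates for fairness, continuity and locality. For
continuity, it cuts a union of balls into cells and follows their thickened
boundaries under perturbation. All three estimates rely on the equality of
Minkowski content and Hausdorff measure for closed rectifiable sets. Symmetry
uses a factorization theorem for Gram matrices. Mixtures of radii then require
a second proof, based on a Taylor expansion and the Moore--Osgood theorem.

We keep from~\cite{BW} the positivity bound, the plan of extending a
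self-isometry to the whole space, and the observation that two nearby balls
contain a common, slightly smaller ball, so that few voters can tell their
centers apart. That paper also mentions perfect clones as an extension of its
results. Here they are the means of proof: they let one estimate, about one
point, replace all three. We extend isometries by the classical reflection
argument (see, e.g., \cite[Chapter~I.2]{BH}), which we include in full.

More recently, Berriaud, Wangsutthitham and Wattenhofer~\cite{BWW} built
weights on arbitrary metric spaces from neighborhood graphs. They too reduce
approximate clones to exact ones, using that close points have the same
neighborhood for most thresholds. Their theorem concerns different weighting
functions, and its Lipschitz constants may depend on the size of the set,
whereas Axioms~\ref{ax:fair} and~\ref{ax:loc} below require one bound for all
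sizes. It therefore does not yield Theorem~\ref{thm:main}.

Our additional result, Theorem~\ref{thm:all}, combines two known facts. The
first is the folklore description of equal splitting as the Shapley
value~\cite{Shapley} of a coverage game; see~\cite{CC} for related geometric
games. The second is a bound on the growth of parallel sets that goes back to
Kneser~\cite{Kneser}. We reprove it by contracting Voronoi cells, as
in~\cite[Lemma~5.1]{CHKM}.

\section{Weighting Functions and the Five Axioms}\label{sec:axioms}

This section recalls the framework of~\cite{BW} for the space $(\R^n,d_2)$,
where $n\ge1$ and $d_2(x,y)=\|x-y\|$ is the Euclidean distance. A
\emph{weighting function} $f$ assigns to each nonempty finite set
$S\subset\R^n$ a probability distribution $f(S)$ on $S$. The first two axioms
are exact requirements.

\begin{axiom}[Positivity]\label{ax:pos}
No point is ignored, i.e., $f(S)(x)>0$ for every $S$ and every $x\in S$.
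\end{axiom}

\begin{axiom}[Symmetry]\label{ax:sym}
Self-isometries preserve weights, i.e., $f(S)(\sigma(x))=f(S)(x)$ for every
$S$, every $x\in S$ and every distance-preserving permutation $\sigma$ of $S$.
\end{axiom}

The other three concern small perturbations. In each of them, $\delta$ must be
chosen before the sets.

\begin{axiom}[Uniform Clone Fairness]\label{ax:fair}
Close points have close weights, i.e., for every $\varepsilon>0$ there is
$\delta>0$ such that $|f(S)(x)-f(S)(y)|\le\varepsilon$ for every $S$ and all
$x,y\in S$ with $\|x-y\|\le\delta$.
\end{axiom}

For two sets $S,S'$ of equal size, let $d_\Pi(S,S')$ be the minimum of
$\max_{x\in S}\|x-\pi(x)\|$ over all bijections $\pi:S\to S'$.

\begin{axiom}[Uniform Individual Continuity]\label{ax:cont}
Close sets have close weights, i.e., for every $\varepsilon>0$ and $k\ge1$
there is $\delta>0$ with the following property. If $|S|=|S'|=k$ and $\pi$
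attains $d_\Pi(S,S')\le\delta$, then $|f(S)(x)-f(S')(\pi(x))|\le\varepsilon$
for every $x\in S$.
\end{axiom}

\begin{axiom}[Uniform $\alpha$-Locality]\label{ax:loc}
A new clone barely affects distant points, i.e., for every $\varepsilon>0$
there is $\delta>0$ such that $|f(S\cup\{x'\})(y)-f(S)(y)|\le\varepsilon$ for
every $S$, all $x,y\in S$ with $\|x-y\|\ge\alpha$, and every $x'\notin S$ with
$\|x-x'\|\le\delta$.
\end{axiom}

These are Axioms~1--4 and~6 of~\cite{BW}. The weighting functions satisfying
all five form the class $\mathcal{R}_\alpha(\R^n,d_2)$.

\section{Single-Move Approach}\label{sec:move}

We want to move one point onto another without losing either of them. We
therefore define the voting rule on \emph{lists} $X=(x_1,\dots,x_k)$ of points
of $\R^n$, with repetitions allowed. Let $\mu$ be the Lebesgue measure, let
$B_r(x)$ be the open ball of radius $r>0$ around $x$, and let
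$B_r(X)=\bigcup_i B_r(x_i)$. Each voter $z\in\R^n$ divides one vote evenly among
the entries whose balls contain it, and abstains if there are none. With the
convention $0/0=0$, the \emph{share} that $z$ gives to entry $i$ and the
resulting weight of that entry are
\begin{equation}\label{eq:def}
  b_i^X(z)=\frac{\ind_{B_r(x_i)}(z)}{\sum_{j=1}^k\ind_{B_r(x_j)}(z)},
  \qquad
  g_r(X)_i=\frac{\int b_i^X\,d\mu}{\mu(B_r(X))}.
\end{equation}
For a Borel probability measure $\nu$ on $(0,\alpha]$, we further set
\[
  f_\nu(X)_i=\int g_r(X)_i\,d\nu(r).
\]
Reordering a list only reorders its weights. For a finite set $S$, we may thus
take any enumeration $X$ of $S$ and put $g_r(S)(x_i)=g_r(X)_i$ and
$f_\nu(S)(x_i)=f_\nu(X)_i$. This recovers the functions of~\cite{BW}.

\begin{theorem}\label{thm:main}
For every $\alpha>0$ and every Borel probability measure $\nu$ on $(0,\alpha]$,
the weighting function $f_\nu$ is well defined and lies in
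$\mathcal{R}_{2\alpha}(\R^n,d_2)$.
\end{theorem}

Taking $\alpha=r$ and $\nu$ the point mass at $r$ gives
$g_r\in\mathcal{R}_{2r}(\R^n,d_2)$, which is Theorem~1 of~\cite{BW}. Taking
$\nu$ with a density gives their Theorem~2. The only estimate we need is the
following.

\begin{lemma}[Single Move]\label{lem:move}
If the list $Y$ is obtained from $X$ by moving one entry a distance $t$, then
$|g_r(X)_i-g_r(Y)_i|\le 2nt/r$ for every index $i$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:main}; the idea is as follows.
A move is noticed only by the voters who lie in exactly one of the old and new
balls. These voters are few, whatever the rest of the list looks like, and the
lemma follows. Continuity then takes $k$ moves. Fairness and locality each take
one move, which turns an approximate clone into a perfect clone. For perfect
clones, both properties hold with no error at all.

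\section{Discussion}\label{sec:discu}

We close with two remarks. Neither is needed for Theorem~\ref{thm:main}.

\paragraph{Comparison of Constants.}
The shorter proof loses nothing quantitatively. For $g_r$, the two proofs give
the following bounds on the differences of weights in the axioms.
\begin{center}
\begin{tabular}{lccc}
\hline
 & Fairness & Continuity & Locality\\
\hline
\cite{BW}, for small enough $\delta$
  & $4n\delta/r$ & $8kn\delta/r$ & $4n\delta/r$\\
Appendix~\ref{app:main}, for every $\delta$
  & $4n\delta/r$ & $2kn\delta/r$ & $2n\delta/r$\\
\hline
\end{tabular}
\end{center}

\paragraph{Extension to Simultaneous Moves.}
Axiom~\ref{ax:cont} lets $\delta$ depend on $k$, and both proofs use this
freedom. We show in Appendix~\ref{app:all} that local voting does not need it.

\begin{theorem}\label{thm:all}
If two lists $X,Y$ of equal length satisfy $\|x_j-y_j\|\le\delta$ for all $j$,
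then $|g_r(X)_i-g_r(Y)_i|\le 4n\delta/r$ for every index $i$.
\end{theorem}

We may use this bound in place of Lemma~\ref{lem:move} in
Appendix~\ref{app:main}. Then every $f_\nu$ satisfies Axiom~\ref{ax:cont} with
$\delta$ independent of $k$. Locality likewise survives the addition of any
finite number of points within distance $\delta$ of $x$, since all of them can
be moved onto $x$ at once.

\appendix

\section{Proof of the Main Result}\label{app:main}

We restate and prove the lemma, and then deduce the theorem axiom by axiom.

\begin{replemma}
If the list $Y$ is obtained from $X$ by moving one entry a distance $t$, then
$|g_r(X)_i-g_r(Y)_i|\le 2nt/r$ for every index $i$.
\end{replemma}

\begin{proof}
The shares $b_i^X$ are nonnegative Borel functions that sum to $\ind_{B_r(X)}$,
so $g_r(X)$ is a probability vector, and so is $g_r(Y)$. We may therefore
assume $t<2r$.

Say the entry moves from $p$ to $q$. Let $D$ be the symmetric difference of
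$B_r(p)$ and $B_r(q)$, and let $v$ be the volume of either ball. Both balls
contain the ball of radius $r-t/2$ around $(p+q)/2$, so Bernoulli's inequality
gives
\[
  \mu(D)\le 2v\Big(1-\big(1-\tfrac{t}{2r}\big)^n\Big)\le\frac{vnt}{r}.
\]
Write $a/V$ and $a'/V'$ for the fractions defining $g_r(X)_i$ and $g_r(Y)_i$
in~\eqref{eq:def}. The functions $b_i^X$ and $b_i^Y$ take values in $[0,1]$ and
agree outside $D$. The same is true of $\ind_{B_r(X)}$ and $\ind_{B_r(Y)}$.
Hence $|a-a'|$ and $|V-V'|$ are at most $\mu(D)$. Since $V\ge v$ and
$0\le a'/V'\le1$,
\[
  \Big|\frac{a}{V}-\frac{a'}{V'}\Big|
  =\frac1V\,\Big|(a-a')+\frac{a'}{V'}(V'-V)\Big|
  \le\frac{2\mu(D)}{v}\le\frac{2nt}{r}. \qedhere
\]
\end{proof}

\begin{repmain}
For every $\alpha>0$ and every Borel probability measure $\nu$ on $(0,\alpha]$,
the weighting function $f_\nu$ is well defined and lies in
$\mathcal{R}_{2\alpha}(\R^n,d_2)$.
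\end{repmain}

\begin{proof}
By scaling, $g_r(X)=g_1(X/r)$. This is continuous in $r$, by
Lemma~\ref{lem:move} applied to each entry in turn. So $f_\nu(X)$ is a
well-defined average of probability vectors. Integrating the lemma, one move of
length at most $\delta$ changes each coordinate of $f_\nu$ by at most
\[
  \omega(\delta)=\int\min\{1,\,2n\delta/r\}\,d\nu(r).
\]
The function $\omega$ depends only on $n$ and $\nu$, and $\omega(\delta)\to0$
as $\delta\to0$ by dominated convergence. From now on, $X=(x_1,\dots,x_k)$
enumerates the set $S$.

\medskip\noindent\textbf{Axiom~\ref{ax:pos}.}
We have $b_i^X\ge1/k$ on $B_r(x_i)$, and $\mu(B_r(X))\le k\,\mu(B_r(x_i))$.
Hence $g_r(X)_i\ge1/k^2$ for every $r$, and so $f_\nu(X)_i\ge1/k^2$.

\medskip\noindent\textbf{Axiom~\ref{ax:sym}.}
Put $y_i=\sigma(x_i)$ and $Y=(y_1,\dots,y_k)$. Starting from the identity, we
build a product $T$ of hyperplane reflections with $Tx_i=y_i$ for all $i$.
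Suppose that this holds for all $i<j$, but $Tx_j\ne y_j$. For $i<j$,
\[
  \|y_i-Tx_j\|=\|x_i-x_j\|=\|y_i-y_j\|,
\]
so $y_i$ lies on the perpendicular bisector of $Tx_j$ and $y_j$. The reflection
in this hyperplane fixes $y_1,\dots,y_{j-1}$ and sends $Tx_j$ to $y_j$. We
compose it with $T$ and continue.

The final $T$ preserves distances and volume, so $f_\nu(Y)_i=f_\nu(X)_i$
by~\eqref{eq:def}. Since $Y$ also enumerates $S$, this says that
$f_\nu(S)(\sigma(x_i))=f_\nu(S)(x_i)$.

\medskip\noindent\textbf{Axiom~\ref{ax:fair}.}
If $\|x_i-x_j\|\le\delta$, move $x_j$ onto $x_i$. Entries $i$ and $j$ now have
equal weights, and each weight changed by at most $\omega(\delta)$. Hence
$|f_\nu(X)_i-f_\nu(X)_j|\le2\omega(\delta)$.

\medskip\noindent\textbf{Axiom~\ref{ax:cont}.}
Let $\pi:S\to S'$ be a bijection with $\|x_j-\pi(x_j)\|\le\delta$ for all $j$.
Moving each $x_j$ to $\pi(x_j)$ in turn gives
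$|f_\nu(S)(x_i)-f_\nu(S')(\pi(x_i))|\le k\,\omega(\delta)$ for all $i$.

\medskip\noindent\textbf{Axiom~\ref{ax:loc}, with parameter $2\alpha$.}
Let $x,x_i\in S$ and $x'\notin S$ satisfy $\|x-x_i\|\ge2\alpha$ and
$\|x-x'\|\le\delta$. The list $(x_1,\dots,x_k,x')$ enumerates $S\cup\{x'\}$,
and one move of length at most $\delta$ turns it into $Y=(x_1,\dots,x_k,x)$.
For every $r\le\alpha$, we have $B_r(Y)=B_r(X)$. We also have $b_i^Y=b_i^X$,
because the open balls $B_r(x)$ and $B_r(x_i)$ are disjoint. Thus
$f_\nu(Y)_i=f_\nu(X)_i$, and
$|f_\nu(S\cup\{x'\})(x_i)-f_\nu(S)(x_i)|\le\omega(\delta)$.

\medskip\noindent\textbf{Conclusion.}
Given $\varepsilon>0$, choose $\delta>0$ with $\omega(\delta)\le\varepsilon/2$
for Axioms~\ref{ax:fair} and~\ref{ax:loc}, and with
$\omega(\delta)\le\varepsilon/k$ for Axiom~\ref{ax:cont}.
\end{proof}

\section{Simultaneous Moves}\label{app:all}

This section proves the strengthening stated in Section~\ref{sec:discu}.

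\begin{repall}
If two lists $X,Y$ of equal length satisfy $\|x_j-y_j\|\le\delta$ for all $j$,
then $|g_r(X)_i-g_r(Y)_i|\le 4n\delta/r$ for every index $i$.
\end{repall}

\begin{proof}
For a set $I$ of indices, let $V_X(I)=\mu\big(\bigcup_{j\in I}B_r(x_j)\big)$
and $u_X(I)=V_X(I)/\mu(B_r(X))\in[0,1]$. Define $V_Y$ and $u_Y$ in the same
way.

\medskip\noindent\textbf{Weights as marginal contributions.}
Order the indices uniformly at random, and let $P$ be the set of those
preceding $i$. Consider a voter $z\in B_r(x_i)$ who lies in $B_r(x_j)$ for
exactly $m$ indices $j$. This voter avoids all balls indexed by $P$ exactly
when $i$ comes first among those $m$ indices. That has probability
$1/m=b_i^X(z)$. Integrating over $z$ gives
\begin{equation}\label{eq:shapley}
  g_r(X)_i=\mathbb{E}\big[u_X(P\cup\{i\})-u_X(P)\big].
\end{equation}

\medskip\noindent\textbf{Growth of a union of balls.}
For every finite set $A\subset\R^n$ and every $\lambda\ge1$, we claim that
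\begin{equation}\label{eq:kneser}
  \mu(B_{\lambda r}(A))\le\lambda^n\mu(B_r(A)).
\end{equation}
For $a\in A$, let $C_a$ be the set of points having $a$ as a nearest point of
$A$. The set $C_a$ is convex and contains $a$, and distinct such sets meet in
measure zero. For every $s>0$, we thus have
$\mu(B_s(A))=\sum_{a\in A}\mu(B_s(a)\cap C_a)$. Contraction towards $a$ by the
factor $1/\lambda$ maps $B_{\lambda r}(a)\cap C_a$ into $B_r(a)\cap C_a$.
Comparing volumes and summing over $a$ proves~\eqref{eq:kneser}.

\medskip\noindent\textbf{Conclusion.}
Take $\lambda=1+\delta/r$. Since $B_r(y_j)\subseteq B_{\lambda r}(x_j)$,
inequality~\eqref{eq:kneser} gives $V_Y(I)\le\lambda^nV_X(I)$ for every $I$.
The same holds with $X$ and $Y$ exchanged. Applying these bounds to the
numerator and denominator of $u_Y(I)$, we get
\[
  u_Y(I)\ge\lambda^{-2n}u_X(I)\ge u_X(I)-\frac{2n\delta}{r},
\]
where the last step uses $\lambda^{-2n}\ge1-2n\delta/r$ and $u_X(I)\le1$. By
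symmetry, $|u_X(I)-u_Y(I)|\le2n\delta/r$ for every $I$. The law of $P$ does not
depend on the list, so the theorem follows from~\eqref{eq:shapley}.
\end{proof}

\end{document}
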